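# How many rows does it take to approximate Hamiltonian dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method simulates a Hamiltonian $H$ from a random sample of its rows. We study how many rows any classical algorithm must read when the dimension and sparsity are unrestricted. Let $\tau\ge1$ bound $t\|H\|_F$, or $t\operatorname{Tr}H$ when $H$ is positive semidefinite, and let the error $\epsilon$ be below an absolute constant. Approximating the state $e^{iHt}\psi$ takes $\Theta(\tau^2/\epsilon^2)$ rows in the first case and $\Theta(\tau/\epsilon)$ in the second. Approximating the whole propagator costs an additional factor $\Theta(\log(\tau/\epsilon))$, so the positive semidefinite Nyström algorithm of Rudi et al. is optimal for that task. For a single amplitude it is not optimal. The right numbers are $\Theta(\tau/\epsilon)$ in the first case, for $\epsilon\le1/\tau$, and $\Theta((\tau/\epsilon)^{2/3})$ in the second, for $\epsilon\le1/\sqrt\tau$. For larger $\epsilon$ our amplitude bounds match up to at most one logarithm. All lower bounds hold for adaptive algorithms.

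## 1 Introduction

A classical computer cannot inspect all of a many-qubit Hamiltonian, but it may not need to. Rudi, Wossnig, Ciliberto, Rocchetto, Pontil and Severini [RWC+20] showed that a Hamiltonian of small Frobenius norm can be simulated from a few randomly chosen rows. They obtained a better bound for positive semidefinite (PSD) Hamiltonians and applied it to evolution under a density matrix.

The cost of their algorithms is governed by the number of sampled rows. This paper asks how far that number can be reduced if the rows may be chosen adaptively and processed in any way.

The answer depends on the output. The stated goal of [RWC+20] is one amplitude, their theorems control the whole state, and their PSD proof controls the whole propagator. These three tasks turn out to have different complexities.

### 1.1 Results

We treat the input routines of [RWC+20] as black boxes.

1. A *row query* returns one row of $H$. The cost of an algorithm is its worst-case number of row queries.
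2. The initial state $\psi$ is known, as is the state $\phi$ whose amplitude is requested.
3. $H$ is *row-searchable*, so an index can be drawn with probability proportional to its weight. The weight is the squared row norm for general Hermitian $H$, and the diagonal entry for PSD $H$. Our lower bounds allow the algorithm to know all the weights.

**Theorem 1 (Summary).** *Let $\tau\ge1$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant. Put $\nu=\tau^2\epsilon^2$ in the Hermitian case, $\nu=\tau\epsilon^2$ in the PSD case, and $L=\log(2+\nu)$. In the worst case over all dimensions, the number of rows needed for error $\epsilon$ with probability $2/3$ is as follows.*

| Output | Hermitian, $t\lVert H\rVert_F\le\tau$ | PSD, $t\operatorname{Tr}H\le\tau$ |
|---|---|---|
| $e^{iHt}$, spectral norm | $\Theta((\tau/\epsilon)^2\log(\tau/\epsilon))$ | $\Theta((\tau/\epsilon)\log(\tau/\epsilon))$ |
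| $e^{iHt}\psi$, Euclidean norm | $\Theta((\tau/\epsilon)^2)$ | $\Theta(\tau/\epsilon)$ |
| $\phi^*e^{iHt}\psi$, $\nu\le1$ | $\Theta(\tau/\epsilon)$ | $\Theta((\tau/\epsilon)^{2/3})$ |
| $\phi^*e^{iHt}\psi$, $\nu>1$ | $\Omega(\tau^2/L^2)$, $O(\tau^2/L)$ | $\Omega(\tau/L)$, $O(\tau/\sqrt L)$ |

*The lower bounds hold with $\psi$ and $\phi$ computational basis states.*

The upper bound in the top right entry is due to [RWC+20], who use the same number of rows for all three PSD tasks. When $t\|H\|\ge1$, their Hermitian theorem uses $\widetilde O((t\|H\|)^4\tau^2/\epsilon^2)$ rows for a state or an amplitude.

Our main algorithm first builds a low-rank surrogate $\widehat H$. It then evolves under $\widehat H$ and corrects for $H-\widehat H$ through random jumps, each of which reads one row. The output is unbiased, so the error of the surrogate affects only the variance.

The hard instances have dimension $\operatorname{poly}(\tau/\epsilon)$. Padded with zeros, they are row-sparse in the sense of [RWC+20] whenever $\tau/\epsilon$ is polynomial in the number of qubits. We claim no lower bound at constant row sparsity.

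### 1.2 Applications and outlook

For a density matrix $\rho$ we can take $\tau=t$. One amplitude of $e^{i\rho t}\psi$ then costs $\Theta((t/\epsilon)^{2/3})$ rows once $\epsilon\le\min(\epsilon_0,t^{-1/2})$. At fixed accuracy, $o(t)$ rows suffice, but the saving over $t$ is at most logarithmic.

The gap in the last line of the table remains open. We also do not optimize arithmetic cost. If the rows are $s$-sparse and $\psi$ is $q$-sparse, each of our algorithms reduces to dense linear algebra on $O(ms+q)$ coordinates, where $m$ is the number of rows read.

### 1.3 Related work

#### 1.3.1 Classical simulation and query lower bounds

Chia et al. [CGL+22] and Bakshi and Tang [BT24] simulate dense Hamiltonians using sampling access to individual entries. For $\|H\|\le1$, the latter algorithm takes time $\widetilde O(t^{11}\|H\|_F^4/\epsilon^2)$ and samples $\widetilde O(t^6\|H\|_F^2/\epsilon^2)$ rows and columns. We improve the number of rows. Since we read rows in full, we do not claim a better running time on dense inputs.

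In that model, Mande and Shao [MS25] proved a lower bound nearly quadratic in $\|H\|_F$, and Chakrabarti et al. [CHKO26] proved a nearly quartic one. Both concern sampling from the output at fixed accuracy. Neither gives the cost of an amplitude or the dependence on $\epsilon$.

Montanaro and Shao [MS24] prove lower bounds for entries of functions of sparse matrices by placing Forrelation in a clock Hamiltonian. We also use a clock, with the weights of [BACS07]. Our hidden-sign problem is inspired by $k$-fold Forrelation and its version with random orthogonal matrices [Tal20, BS21, SSW21]. Those results have a gap exponentially small in $k$, which is too costly here, so we give a direct argument. Sums of hidden signs appear in the simulation lower bounds of Childs and Kothari [CK10].

#### 1.3.2 Randomized numerical linear algebra

Limitations of Nyström approximations are studied in [Git11, WZ13]. Our lower bounds place no restriction on the form of the output. Coupon collecting is the familiar obstruction for independent sampling, and we adapt it to adaptive queries.

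The algorithm borrows three ideas. The expected Cholesky update in Lemma 1 comes from the analysis of randomly pivoted Cholesky [CETW22]. Lemma 2 applies Krieg's multilevel approximation scheme [Kri19], which he also uses for variance reduction. Random sparsification of an iterate is the principle behind fast randomized iteration [LW17].

### 1.4 Organization

Section 2 fixes notation. Section 3 constructs the surrogate, and Section 4 proves the upper bounds. Section 5 proves the lower bounds for propagators and states, and Section 6 does so for amplitudes. Section 7 treats density matrices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for basis vectors, and $h_j=He_j$. A row query returns $h_j^*$. The letters $c,C$ denote positive absolute constants that may change between uses.

Replacing $H$ by $tH$, we take $t=1$, and we assume $H\ne0$. A parameter $\alpha$ labels the two cases:

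- $\alpha=1$: $H$ is Hermitian, $\|H\|_F\le\tau$, and $p_j=\|h_j\|^2/\|H\|_F^2$.
- $\alpha=2$: $H\succeq0$, $\operatorname{Tr}H\le\tau$, and $p_j=H_{jj}/\operatorname{Tr}H$.

Thus $\nu=\epsilon^2\tau^{2/\alpha}$, and $\|H\|_F\le\tau$ in both cases. Row-searchability lets us sample from $p$ and evaluate $p_j$.

Each lower bound uses a random $H$ whose weights are not random. By averaging, it suffices to bound the success probability of deterministic algorithms on that distribution.

We use four standard facts.

**(F1) Matrix Bernstein** [Tro15, Theorem 7.7.1]. Let $Y_l$ be independent centered Hermitian matrices with $\|Y_l\|\le R$ and $\sum\mathbb EY_l^2\preceq V$. For $s\ge\|V\|^{1/2}+R/3$,
$$\Pr\Big[\big\|\textstyle\sum Y_l\big\|\ge s\Big]\le\frac{8\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Rs/3}\Big).$$

**(F2) Anticoncentration**, a case of the Kolmogorov–Rogozin inequality [Rog61]. There are constants $\gamma>0$ and $n_1$ with the following property. Take $n\ge n_1$ independent signs, at least $n/4$ of which assume each value with probability at least $1/3$. Their sum lies in any given interval of length $\gamma\sqrt n$ with probability at most $1/10$.

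**(F3) Brascamp–Lieb** [BL76]. Under a density proportional to $e^{-V}$ on a convex body, with $\nabla^2V\succeq\kappa I$ and $\kappa>0$, we have $\operatorname{Var}f\le\operatorname{Lip}(f)^2/\kappa$.

**(F4) Spherical caps** [Bal97]. For a fixed unit vector $x$, a uniform unit vector $v\in\mathbb R^n$ and $s\ge0$, we have $\Pr[x^Tv\ge s]\le e^{-ns^2/2}$.

## 3 From row sampling to a surrogate Hamiltonian

Draw $j_1,j_2,\dots$ independently from $p$. Let $\Pi_k$ be the orthogonal projector onto the span of $h_{j_1},\dots,h_{j_k}$. Measuring its error on a fixed vector avoids the logarithm that the spectral norm requires.

**Lemma 1.** *For every $m\ge1$ and every fixed unit vector $\phi$,*
$$\mathbb E\|(I-\Pi_m)H\|_F^2\le\tau^2m^{1-\alpha},\qquad\mathbb E\|(I-\Pi_m)H\phi\|^2\le\tau^2m^{-\alpha}.$$

*Proof.* Put $G_k=(I-\Pi_k)H$. We first show that, for each $j$,
$$\sum_{k=0}^{m-1}\mathbb E\|G_ke_j\|^2\le\tau^2m^{2-\alpha}p_j.\tag{1}$$
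For $\alpha=1$, each term is at most $\|h_j\|^2\le\tau^2p_j$.

For $\alpha=2$, define the Cholesky residuals
$$R_0=H,\qquad R_{k+1}=R_k-\frac{R_ke_je_j^*R_k}{(R_k)_{jj}}\quad\text{with }j=j_{k+1},$$
making no update if $(R_k)_{jj}=0$. By induction, $0\preceq R_k\preceq H$ and the columns of $H-R_k$ lie in the range of $\Pi_k$. Hence $G_k=(I-\Pi_k)R_k$. Since $p_j\ge(R_k)_{jj}/\operatorname{Tr}H$,
$$\mathbb E[R_k-R_{k+1}]\succeq\mathbb E[R_k^2]/\operatorname{Tr}H.$$
Summing gives $\sum_k\mathbb E[R_k^2]\preceq(\operatorname{Tr}H)H$. The diagonal entries of this inequality give (1).

The first claim follows by summing (1) over $j$, because $\|G_k\|_F$ is nonincreasing.

For the second claim, put $v=G_k\phi$ and $g_j=G_ke_j$. Drawing $j$ next lowers $\|v\|^2$ by $|v^*g_j|^2/\|g_j\|^2$. Since $\|v\|^2=\sum_j\phi_jv^*g_j$, Cauchy–Schwarz gives
$$\|v\|^2\le\Big(\sum_jp_j\frac{|v^*g_j|^2}{\|g_j\|^2}\Big)^{1/2}\Big(\sum_j\frac{|\phi_j|^2\|g_j\|^2}{p_j}\Big)^{1/2}.$$
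The sums run over indices with $g_j\ne0$, all of which have $p_j>0$.

Let $a_k=\mathbb E\|G_k\phi\|^2$, and let $\beta_k$ be the expectation of the last sum. A second application of Cauchy–Schwarz gives $a_k^2\le(a_k-a_{k+1})\beta_k$. We may assume $a_m>0$, and then $1/a_{k+1}-1/a_k\ge1/\beta_k$ for $k<m$. By (1),
$$\frac1{a_m}\ge\sum_{k<m}\frac1{\beta_k}\ge\frac{m^2}{\sum_{k<m}\beta_k}\ge\frac{m^\alpha}{\tau^2}.\qquad\square$$

The matrix $\Pi_mH$ depends on rows that have not been read. We next replace it by a computable matrix of the same quality.

**Lemma 2.** *Let $m$ be a power of two. From at most $17m$ rows one can compute a matrix $\widehat H$, not necessarily Hermitian, such that $\Delta=H-\widehat H$ satisfies, for every fixed unit vector $\phi$,*
$$\mathbb E\|\Delta\|_F^2\le2\tau^2m^{1-\alpha},\qquad\mathbb E\|\Delta^*\phi\|^2\le2\tau^2m^{-\alpha}.$$

*Proof.* Read rows $j_1,\dots,j_m$ and set $K_{-1}=0$. For $\ell=0,\dots,\log_2m$, put $\Pi=\Pi_{2^\ell}$ and $q_j=\Pi_{jj}/\operatorname{rank}\Pi$. Let $D$ be the average of $8\cdot2^\ell$ fresh independent copies of $e_je_j^*/q_j$, with $j\sim q$. Set
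$$K_\ell=K_{\ell-1}+\Pi D(H-K_{\ell-1}).$$
These steps read fewer than $16m$ rows in total.

Fix $x$ and put $y=(H-K_{\ell-1})x$. The range of $K_{\ell-1}$ lies in that of $\Pi$, so we have the orthogonal decomposition
$$(H-K_\ell)x=(I-\Pi)Hx+\Pi(I-D)y.$$
Given the earlier choices, $\Pi Dy$ has mean $\Pi y$ and total variance at most
$$\frac1{8\cdot2^\ell}\sum_{j:q_j>0}\frac{\Pi_{jj}|y_j|^2}{q_j}\le\frac{\|y\|^2}8.$$
Therefore
$$\mathbb E\|(H-K_\ell)x\|^2\le\mathbb E\|(I-\Pi_{2^\ell})Hx\|^2+\tfrac18\mathbb E\|(H-K_{\ell-1})x\|^2.$$
Summing over a basis gives the same recursion for the Frobenius norm. The bounds of Lemma 1 fall by a factor of at most four per level. By induction, the errors of $K_\ell$ are at most twice those bounds. Take $\widehat H=K_{\log_2m}^*$. $\square$

## 4 Algorithms for row-searchable Hamiltonians

States and amplitudes are computed by the same procedure, which does not use $\phi$.

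> **Algorithm 1.** The inputs are $\psi$ and a power of two $m$.
>
> 1. Compute $\widehat H$ as in Lemma 2, and set $x(0)=\psi$.
> 2. Draw a Poisson process of rate $m$ on $[0,1]$. Between its arrival times, solve $x'=i\widehat Hx$.
> 3. At each arrival, if $x\ne0$, draw $j$ with probability $\pi_j=|x_j|^2/\|x\|^2$. Read row $j$ and update
> $$x\leftarrow x+\frac{i\,x_j}{m\,\pi_j}\,(h_j-\widehat He_j).$$
> 4. Return $x(1)$.

**Theorem 2 (Upper bounds).** *Let $\tau\ge1$ and $0<\epsilon\le1/2$. The following numbers of rows suffice for error $\epsilon$ with probability $2/3$:*

- *(a) $O((\tau/\epsilon)^{2/\alpha})$ for the state;*
- *(b) $O\big((\tau/\epsilon)^{2/(\alpha+1)}+(\tau^2/L)^{1/\alpha}\big)$ for an amplitude;*
- *(c) $O((\tau/\epsilon)^{2/\alpha}\log(\tau/\epsilon))$ for the propagator.*

Lemma 3 analyzes Algorithm 1. Lemma 4 is a standard sampling estimate, needed only for part (c).

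**Lemma 3.** *Condition on $\widehat H$, and put $\kappa=\|\Delta\|_F^2/m$ and $\delta=x(1)-e^{iH}\psi$. Then $\mathbb E\delta=0$, and*
$$\mathbb E\|\delta\|^2\le e^\kappa-1,\qquad\mathbb E|\phi^*\delta|^2\le\frac{e^\kappa}m\int_0^1\|\Delta^*e^{-iHs}\phi\|^2\,ds.$$

*Proof.* The increment $\xi$ at a jump satisfies
$$\mathbb E[\xi\mid x]=\frac im\Delta x,\qquad\mathbb E[\xi\xi^*\mid x]\preceq\frac{\|x\|^2}{m^2}\Delta\Delta^*.$$
Each jump multiplies the second moment by a bounded factor, and the number of jumps is Poisson. Thus all second moments are finite.

Adding the drift and jump contributions gives $(\mathbb Ex)'=iH\,\mathbb Ex$, so $\mathbb E\delta=0$. In the same way, $\Sigma=\mathbb E[xx^*]$ obeys
$$\Sigma'=i(H\Sigma-\Sigma H)+\Lambda,\qquad0\preceq\Lambda(s)\preceq\frac{\operatorname{Tr}\Sigma(s)}m\Delta\Delta^*.$$
Here we used $\widehat H+\Delta=H=\widehat H^*+\Delta^*$. The commutator has trace zero, so $\operatorname{Tr}\Sigma(s)\le e^{\kappa s}$. This proves the first bound. Solving the equation gives
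$$\mathbb E[\delta\delta^*]=\int_0^1e^{iH(1-s)}\Lambda(s)e^{-iH(1-s)}\,ds,$$
which proves the second. $\square$

**Lemma 4.** *Let $Z\ne0$ have rows $z_j^*$, let $\mu>0$, and let $R\ge\max(2,\|Z\|_F^2/\mu)$. Put $q_j=\|z_j\|^2/\|Z\|_F^2$. Let $D$ be the average of $m\ge CR\log R$ independent copies of $e_je_j^*/q_j$, with $j\sim q$. With probability at least $0.9$,*
$$\tfrac12(Z^*Z+\mu I)\preceq Z^*DZ+\mu I\preceq\tfrac32(Z^*Z+\mu I).$$

*Proof.* Put $y_j=(Z^*Z+\mu I)^{-1/2}z_j$, $X=y_jy_j^*/q_j$ and $M=\mathbb EX$. Then $0\preceq X\preceq RI$, $M\preceq I$, $\operatorname{Tr}M\le R$ and $\mathbb E(X-M)^2\preceq RM$. Apply (F1) with $s=m/2$ and $V=mR(M+e_1e_1^*)$. This $V$ satisfies $mR\le\|V\|\le2mR$ and $\operatorname{Tr}V/\|V\|\le R+1$. $\square$

*Proof of Theorem 2.* Run Algorithm 1, aborting if there are more than $10m$ arrivals. It reads at most $27m$ rows and aborts with probability at most $0.1$.

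Put $u=\tau^2/m^\alpha$. By Lemma 2, the event $G=\{\kappa\le20u\}$ has probability at least $0.9$. The vectors $e^{-iHs}\phi$ do not depend on $\widehat H$. Hence, for the process without aborting, Lemmas 2 and 3 give
$$\mathbb E[1_G\|\delta\|^2]\le e^{20u}-1,\qquad\mathbb E[1_G|\phi^*\delta|^2]\le\frac{2ue^{20u}}m=\frac{2u^{1+1/\alpha}e^{20u}}{\tau^{2/\alpha}}.$$
If the relevant bound is at most $\epsilon^2/10$, the total failure probability is at most $0.3$.

(a) It suffices to have $u\le\epsilon^2/400$.

(b) The requirement is $20u^{1+1/\alpha}e^{20u}\le\nu$. For $\nu\le1$ it holds when $u\le c\nu^{\alpha/(\alpha+1)}$, which allows $m=O((\tau/\epsilon)^{2/(\alpha+1)})$. For $\nu>1$ it holds when $u\le cL$, which allows $m=O((\tau^2/L)^{1/\alpha})$.

(c) For $\alpha=2$ we recall the argument of [RWC+20]. Apply Lemma 4 to $Z=H^{1/2}$ with $\mu=\epsilon$, and let $P$ project onto the span of the sampled columns of $Z$. If $Px=0$, then $DZx=0$, so the lemma gives $\|Zx\|^2\le\mu\|x\|^2$. Thus $\|H-ZPZ\|\le\epsilon$. If $J$ is the sampled set, $ZPZ$ equals the Nyström matrix $H_{:,J}H_{J,J}^+H_{J,:}$, which is computable from the sampled rows.

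For $\alpha=1$, put $\mu=\epsilon^2/9$ and apply Lemma 4 to $H$. Factor $HDH=AA^*$, where $A$ consists of the rescaled sampled columns. Then $\|A\|_F=\|H\|_F$ and $H^2\preceq2(AA^*+\mu I)$.

Apply the lemma again to $[A\ \ H]$, obtaining $D'$. Its row distribution is an equal mixture of $p$ and a known distribution, so we can sample from it. Define
$$Q(w,x)=\|Aw-Hx\|^2+\mu\|w\|^2+\mu\|x\|^2,$$
and let $Q'$ be the same form with first term $\|D'^{1/2}(Aw-Hx)\|^2$. The lemma says $Q/2\le Q'\le3Q/2$. The minimizer $w=Wx$ of $Q'$ is linear in $x$ and computable from the rows read. It satisfies
$$\|(AW-H)x\|^2\le3\min_wQ(w,x)=3\mu\big(x^*H(AA^*+\mu I)^{-1}Hx+\|x\|^2\big)\le\epsilon^2\|x\|^2.$$
So, with probability at least $0.8$, the Hermitian part of $AW$ is within $\epsilon$ of $H$.

In both cases, conclude using $\|e^{iK}-e^{iH}\|\le\|K-H\|$ for Hermitian $K$. $\square$

## 5 Lower bounds for propagators and states

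The following family serves for states here and for amplitudes in Section 6. Its indices are $o,o'$, $1,\dots,n$ and $1',\dots,n'$. Put
$$u=n^{-1/2}\sum_je_j,\qquad u'=n^{-1/2}\sum_je_{j'}.$$
Let $P$ and $P'$ project onto $e_o+u$ and $e_{o'}+u'$. For $b\in\{\pm1\}^n$, $\eta\in\{0,1\}$ and $a>0$, set
$$H_b=\tfrac14(P+\eta P')+aV_b,\qquad V_b=\sum_{j=1}^n(e_j+b_je_{j'})(e_j+b_je_{j'})^T.\tag{2}$$

This matrix is PSD, and its diagonal and row norms do not depend on $b$. Each row reveals at most one sign. We have $\|V_b\|=2$, $\|V_b\|_F=2\sqrt n$ and $\operatorname{Tr}V_b=2n$. Since $\tau\ge1$, the matrix belongs to class $\alpha$ whenever
$$a\,n^{\alpha/2}\le\tau/4.\tag{3}$$
We write $\chi(s)=u^Te^{isP/4}e_o=(e^{is/4}-1)/2$.

**Theorem 3.** *Let $\tau\ge1$ and $\epsilon\le\epsilon_0$. Approximating the state requires $\Omega((\tau/\epsilon)^{2/\alpha})$ rows, even when $\psi$ is a basis state. Approximating the propagator requires $\Omega((\tau/\epsilon)^{2/\alpha}\log(\tau/\epsilon))$ rows.*

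*Proof. States.* Use (2) with $\eta=0$, $\psi=e_o$ and uniform $b$. Changing $b_j$ conjugates $H_b$ by a sign change of coordinate $j'$. Together with permutation symmetry, this shows that coordinate $j'$ of the final state is $b_j\zeta/\sqrt n$, where $\zeta$ does not depend on $b$ or $j$.

Duhamel's formula gives
$$\zeta=ia\int_0^1\chi(s)\,ds+O(a^2),$$
with an absolute implied constant. The integral has positive imaginary part. So $a=C\epsilon$ ensures $|\zeta|\ge2\epsilon$ when $\epsilon_0$ is small. Take $n=\lfloor(\tau/(4a))^{2/\alpha}\rfloor$, which satisfies (3).

Suppose at most $n/2$ rows are read. Flipping all unread signs preserves the transcript and moves the state by at least $\sqrt2|\zeta|>2\epsilon$. This pairs the inputs so that the algorithm fails on at least one in each pair.

*Propagators.* Put
$$\lambda=3\epsilon,\qquad k=\lfloor(\tau/\lambda)^{2/\alpha}/3\rfloor,\qquad w=2k,\qquad N=3kw.$$
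Choose $k$ disjoint blocks of $w$ indices uniformly at random among $N$ indices. On each block put $(\lambda/w)\sigma\sigma^T$, with an independent uniform sign vector $\sigma$. On each of the other $2kw$ indices put the diagonal entry $\lambda w^{-\alpha/2}$. All weights are equal. Moreover, $\|H\|_F^2=3k\lambda^2\le\tau^2$ for $\alpha=1$, and $\operatorname{Tr}H=3k\lambda\le\tau$ for $\alpha=2$.

Suppose at most $\frac12k\ln k$ rows are read. A query reveals either one whole block or one index outside the blocks. At least $kw$ indices always remain unclassified, and they are exchangeable given the transcript. With $l$ blocks still hidden, a query therefore finds a new one with probability at most $l/k$.

The time to find every block thus dominates the coupon collector's time, which has mean at least $k\ln k$ and variance at most $2k^2$. By Chebyshev's inequality, all blocks are found with probability at most $8/\ln^2k$. This is below $0.1$ for small $\epsilon_0$.

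If some block is missed, flip the first half of the signs in the first missed block. This involution preserves the input distribution and the transcript. It replaces $\sigma$ by an orthogonal vector, so it changes $e^{iH}$ by $|e^{i\lambda}-1|>2\epsilon$ in norm. The success probability is at most $0.1+0.5<2/3$. $\square$

## 6 Lower bound for amplitudes

**Theorem 4.** *Let $\tau\ge1$ and $\epsilon\le\epsilon_0$. Estimating an amplitude between two basis states requires*
$$\Omega\big((\tau/\epsilon)^{2/(\alpha+1)}+(\tau/L)^{2/\alpha}\big)$$
*rows.*

Both terms come from estimating an average of hidden signs. At high precision we use many weak signs, each visible in a single row. At low precision we use about $\epsilon^{-2}$ signs, each hidden in a product of orthogonal matrices.

### 6.1 Weak signs

**Lemma 5.** *Fix a constant $\nu_0$. If $\tau\ge1$, $\nu\le\nu_0$ and $\epsilon$ is small enough in terms of $\nu_0$, then $\Omega((\tau/\epsilon)^{2/(\alpha+1)})$ rows are required. The implied constant depends only on $\nu_0$.*

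*Proof.* Use (2) with $\eta=1$, $\psi=e_o$, $\phi=e_{o'}$ and uniform $b$. Let $\bar b=n^{-1}\sum_jb_j$. We have $|\bar b|\le1/2$ except with probability at most $4/n$. For such $b$, write $\bar b=\cos\theta$ with $\theta\in[\pi/3,2\pi/3]$.

Multiply each coordinate $j'$ by $b_j$. This makes all signs in $V_b$ positive and replaces $u'$ by the primed copy of
$$v=b/\sqrt n=\cos\theta\,u+\sin\theta\,w,$$
where $w\perp u$ is a unit vector. Take the orthonormal vectors $e_o,e_{o'},u,w$ together with the primed copies of $v$ and $-\sin\theta\,u+\cos\theta\,w$. They span an invariant subspace.

In this basis the Hamiltonian is $H_0+aV(\theta)$, where $H_0$ is fixed. The matrix $V(\theta)$ is supported on the last four coordinates, where it equals
$$\begin{pmatrix}I&R_\theta\\R_\theta^T&I\end{pmatrix},$$
with $R_\theta$ the planar rotation by $\theta$. The amplitude is therefore a function $f(\theta)$. Since $\|V\|=2$ and $\|V'\|=1$, Duhamel's formula gives
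$$f'(\theta)=-ia\sin\theta\int_0^1\chi(1-s)\chi(s)\,ds+O(a^2).$$
The integrand equals $-e^{i/8}\sin(s/8)\sin((1-s)/8)$, so the integral is nonzero. Hence there is an absolute $a_0>0$ such that, for $a\le a_0$ and $\theta,\theta'\in[\pi/3,2\pi/3]$,
$$|f(\theta)-f(\theta')|\ge ca\,|\cos\theta-\cos\theta'|.$$

Take $a=C\epsilon\sqrt n$ with $C$ large. Among inputs with $|\bar b|\le1/2$, a given output is then correct only if $\sum_jb_j$ lies in a particular interval of length $\gamma\sqrt n$. After at most $n/2$ queries, the unread signs remain independent and uniform. By (F2), the success probability is at most $0.1+4/n$.

Finally, choose $n=\lfloor c'(\tau/\epsilon)^{2/(\alpha+1)}\rfloor$. A small $c'=c'(\nu_0)$ ensures both (3) and
$$a^2\le C^2c'\nu^{\alpha/(\alpha+1)}\le a_0^2.$$
For small $\epsilon$, we also have $n\ge\max(n_1,40)$. $\square$

### 6.2 Hiding a sign in a product

Let $n$ be large, and put
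$$r=\lceil\log_2n\rceil,\qquad k=4r+2,\qquad d=\lfloor\gamma_1n\rfloor,$$
where $\gamma_1$ is a small absolute constant. Draw independent Haar matrices $U_1,\dots,U_{k-1}\in O(n)$ and an independent uniform sign $b$. Put $v_j=U_j\cdots U_1e_1$. Draw $U_k$ uniformly subject to $U_k^Te_1=bv_{k-1}$. Then
$$U_k\cdots U_1e_1=be_1.$$

Call $U_2,U_4,\dots,U_{4r}$ *secret* and the other matrices *public*. A *line* is a row or column of a secret matrix. We will show that $rd$ lines leave $b$ uncertain. The tool is a pointwise estimate on how quickly a nearly Gaussian chain forgets its starting sign.

**Lemma 6.** *Let $\mathcal B$ be a closed Euclidean ball of radius at most one centered at zero. Let $\Phi_1,\dots,\Phi_{r-1}$ be smooth on $\mathcal B\times\mathcal B$, with $\Phi_a(-z,-y)=\Phi_a(z,y)$ and $\|\nabla^2\Phi_a\|\le1/10$. Fix $z_1\in\mathcal B$ and define*
$$F_2(y)=-n\Phi_1(z_1,y),\qquad F_{a+1}(y)=\log\int_{\mathcal B}e^{F_a(z)-n\|z\|^2/2-n\Phi_a(z,y)}\,dz.$$
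*Then $|F_r(y)-F_r(-y)|\le n5^{1-r}$ on $\mathcal B$.*

*Proof.* Put $\Gamma_a(y)=F_a(y)-F_a(-y)$. We show by induction that
$$\nabla^2F_a\preceq(n/5)I,\qquad\operatorname{Lip}(\Gamma_a)\le n5^{1-a}.$$
Both hold for $a=2$, since $\Gamma_2(y)=-n(\Phi_1(z_1,y)-\Phi_1(-z_1,y))$.

For $s\in[0,1]$, let $\mu_{s,y}$ be the probability measure on $\mathcal B$ with density proportional to
$$\exp\big(sF_a(z)+(1-s)F_a(-z)-n\|z\|^2/2-n\Phi_a(z,y)\big).$$
Its potential has Hessian at least $(1-\frac15-\frac1{10})nI\succeq(n/2)I$. Thus (F3) gives $\operatorname{Var}f\le2\operatorname{Lip}(f)^2/n$.

Let $\partial$ be a derivative in a unit direction of $y$. As a function of $z$, $\partial\Phi_a$ is $\frac1{10}$-Lipschitz. Under $\mu_{1,y}$,
$$\partial^2F_{a+1}=-n\,\mathbb E\,\partial^2\Phi_a+n^2\operatorname{Var}(\partial\Phi_a)\le\frac n{10}+\frac n{50}\le\frac n5.$$

By the symmetry of $\Phi_a$, the logarithms of the normalizing constants at $s=1$ and $s=0$ are $F_{a+1}(y)$ and $F_{a+1}(-y)$. Hence
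$$\Gamma_{a+1}(y)=\int_0^1\mathbb E_{\mu_{s,y}}\Gamma_a\,ds,\qquad\partial\Gamma_{a+1}(y)=-n\int_0^1\operatorname{Cov}_{\mu_{s,y}}(\Gamma_a,\partial\Phi_a)\,ds.$$
Cauchy–Schwarz and the variance bound give $\operatorname{Lip}(\Gamma_{a+1})\le\operatorname{Lip}(\Gamma_a)/5$. This completes the induction. The lemma follows because $\Gamma_r(0)=0$. $\square$

**Lemma 7.** *For $n$ above an absolute constant, there is an event $\mathcal E$ of probability at least $0.99$ with the following property. For every fixed set $S$ of at most $rd$ lines, there are an event $G_S\supseteq\mathcal E$ and a random variable $O_S$ such that $O_S$ determines the public matrices and the lines in $S$, and almost surely*
$$\tfrac13\le\Pr[b=1\mid O_S,G_S]\le\tfrac23.$$

*Proof. The observation.* Among the $2r$ secret matrices, choose $r$ that each have at most $d$ lines in $S$. Let their indices be $j_1<\dots<j_r$. Enlarge the set of lines in each to exactly $d$ rows and $d$ columns. Let $O'$ consist of these lines and all the other matrices $U_j$ with $j<k$. Set $O_S=(O',U_k)$.

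For $U=U_{j_a}$, take the vectors $e_l$ for observed columns $l$ and $U^Te_l$ for observed rows $l$. Almost surely they span a space of dimension $2d$. Let the columns of $X_a$ be an orthonormal basis for it, obtained by Gram–Schmidt, and put $Y_a=UX_a$. Both matrices are determined by the observed lines.

Given $O'$, the chosen matrices are independent and uniform subject to $U_{j_a}X_a=Y_a$. Indeed, revealing columns leaves a Haar isometry between two orthogonal complements. Revealing rows then exposes its inverse on fixed vectors, which again leaves a Haar isometry.

*The hidden chain.* Define
$$z_a=X_a^Tv_{j_a-1},\qquad W_a=U_{j_{a+1}-1}\cdots U_{j_a+1},\qquad C_a=X_{a+1}^TW_aY_a.$$
Given $O'$, the vector $z_1$ and the matrices $C_a$ are fixed. Moreover,
$$v_{j_a}=Y_az_a+\sqrt{1-\|z_a\|^2}\,\omega_a,\tag{4}$$
where $\omega_a$ is a uniform unit vector orthogonal to the columns of $Y_a$, independent of $z_1,\dots,z_a$. So $(z_a)$ is a Markov chain.

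The first $2d$ coordinates of a uniform unit vector in $\mathbb R^{n-2d}$ form a vector $\xi$ with density proportional to $(1-\|\xi\|^2)^{(n-4d-2)/2}$. By (4), given $z_a=z$, the next state is distributed as
$$C_az+\sqrt{1-\|z\|^2}\,(I-C_aC_a^T)^{1/2}\xi.$$
If $\|C_a\|<1$, its density at $y$ is, up to a factor independent of $z$ and $y$,
$$\frac{(1-Q_a(z,y))_+^{(n-4d-2)/2}}{(1-\|z\|^2)^{(n-2d-2)/2}},$$
where
$$Q_a(z,y)=\|z\|^2+(y-C_az)^T(I-C_aC_a^T)^{-1}(y-C_az).$$

Suppose $\|C_a\|$, $\|z\|$, $\|y\|$, $d/n$ and $1/n$ are all at most a small number $\vartheta$. Write the density ratio above as $\exp(-n\|y\|^2/2-n\Phi_a(z,y))$, and note that $\Phi_a$ is even. The matrix of $Q_a$ is $I+O(\vartheta)$ in spectral norm. For symmetric $M$,
$$\nabla^2\Big[-\tfrac12\log(1-x^TMx)\Big]=\frac M{1-x^TMx}+\frac{2Mxx^TM}{(1-x^TMx)^2}.$$
Up to $O(\vartheta)$, the numerator therefore contributes $I\oplus I$ to $\nabla^2\Phi_a$. The denominator contributes $-(I\oplus0)$, and the Gaussian factor contributes $-(0\oplus I)$. These cancel. Fix an absolute $\vartheta$ small enough that $\|\nabla^2\Phi_a\|\le1/10$.

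*The good event.* Let $G_S$ be the event that all $\|C_a\|$ and $\|z_a\|$ are at most $\vartheta$, and let $\mathcal E=\bigcap_SG_S$. Each of these conditions is specified by at most two matrix indices and four sets of size $d$. So there are at most $2k^2\binom nd^4$ distinct conditions.

Since $j_{a+1}\ge j_a+2$, the matrix $W_a$ is Haar and independent of $(X_{a+1},Y_a)$. Since $j_a\ge2$, the vector $v_{j_a-1}$ is uniform and independent of $X_a$. The unit sphere of $\mathbb R^{2d}$ has a $\frac14$-net of size at most $9^{2d}$. Each norm in question is at most twice the maximum of the corresponding linear or bilinear form on this net. By (F4),
$$\Pr[\mathcal E^c]\le2k^2\binom nd^4\,9^{4d}\,e^{-n\vartheta^2/8}.$$
This is below $0.01$ when $\gamma_1\le\vartheta$ is small enough and $n$ is large.

*The posterior.* Fix $O'$ compatible with $G_S$. The law of $z_r$ restricted to $G_S$ has density proportional to $e^{F_r(y)-n\|y\|^2/2}$ on the ball of radius $\vartheta$. By Lemma 6, negating $y$ changes this density by a factor of at most $\exp(n5^{1-r})\le2$.

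The vector $v_{k-1}$ is a known orthogonal image of (4) with $a=r$, and $\omega_r$ is symmetric. Its law $\mu$ restricted to $G_S$ therefore satisfies $\mu(A)\le2\mu(-A)$ for every measurable $A$. Finally, $U_k$ depends on the other variables only through $bv_{k-1}$. Bayes' rule gives the claim. $\square$

### 6.3 Proof of Theorem 4

The first term in the theorem equals $\tau^{2/\alpha}\nu^{-1/(\alpha+1)}$. For any constant $\nu_0$, it dominates the second up to a constant factor when $\nu\le\nu_0$, and the reverse holds when $\nu>\nu_0$. By Lemma 5, it suffices to prove the bound $\Omega((\tau/L)^{2/\alpha})$ for $\nu$ above some absolute $\nu_0$. We choose $\epsilon_0$ last.

*The Hamiltonian.* Take $B=\lfloor\gamma^2/(4\epsilon^2)\rfloor\ge n_1$ independent copies of the construction in Section 6.2, with signs $b_1,\dots,b_B$. Let $T_j$ be the direct sum of their $j$-th matrices, acting on $\mathbb R^B\otimes\mathbb R^n$.

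Fix $Q\in O(B)$ whose first column has all entries equal to $B^{-1/2}$. Replace $T_1$ by $T_1(Q\otimes I)$ and $T_k$ by $(Q^T\otimes I)T_k$. The top left entry of $T_k\cdots T_1$ is then $\bar b=B^{-1}\sum_\beta b_\beta$.

Add a clock with states $0,\dots,k$, so that the dimension is $N=(k+1)Bn$. Define
$$H=\frac{\pi k}2I+\frac\pi2\sum_{j=1}^k\sqrt{j(k+1-j)}\,\big(e_je_{j-1}^T\otimes T_j+e_{j-1}e_j^T\otimes T_j^T\big).$$
Its diagonal and row norms are not random.

Conjugation by $\bigoplus_jT_j\cdots T_1$ replaces every $T_j$ by the identity. The resulting clock matrix is $\frac\pi2\sum_{l=1}^k(I+\sigma_x^{(l)})$ restricted to the symmetric subspace of $k$ qubits. Thus $0\preceq H\preceq\pi kI$.

Since $e^{i\pi(I+\sigma_x)/2}=-\sigma_x$ and $k$ is even, the clock moves from $e_0$ to $e_k$ in unit time. The amplitude from $e_0\otimes e_1\otimes e_1$ to $e_k\otimes e_1\otimes e_1$ is therefore exactly $\bar b$.

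*The parameters.* The matrix belongs to class $\alpha$ if $\pi kN^{\alpha/2}\le\tau$, that is, if
$$n(k+1)(\pi k)^{2/\alpha}\le\tau^{2/\alpha}/B=\Theta(\nu).$$
Take the largest such $n$. For large $\nu_0$, Lemma 7 applies and $k=O(L)$. The left side changes by a bounded factor when $n$ increases by one. Maximality therefore gives $N=\Omega((\tau/L)^{2/\alpha})$. Since $Brd/2=\Omega(N)$, it remains to rule out algorithms making at most $Brd/2$ queries.

*Adaptive queries.* Give the algorithm all public matrices. A row of $H$ at clock position $j$ involves only a row of $T_j$ and a column of $T_{j+1}$. At most one of these matrices is secret, so the query reveals at most one line of one copy.

Let $S_\beta$ be the set of lines read in copy $\beta$. Call the copy *light* if $|S_\beta|\le rd$. At least half of the copies are light. For larger sets $S$, define $O_S$ to be the entire copy and $G_S$ to be the sure event.

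Fix a tuple $(S_1,\dots,S_B)$. The variables $O_{S_\beta}$ determine whether the algorithm reads exactly this tuple and, if so, what it outputs. Condition on these variables and on the indicators of the events $G_{S_\beta}$. The copies remain independent. By Lemma 7, each light copy in which $G_{S_\beta}$ occurs has a sign that takes either value with probability at least $1/3$.

A correct output locates $\sum_\beta b_\beta$ in an interval of length $2\epsilon B\le\gamma\sqrt B$. If there are at least $B/4$ such copies, (F2) bounds the conditional success probability by $0.1$. If there are fewer, then $\mathcal E$ fails in at least $B/4$ copies. That event does not depend on the tuple and has probability at most $0.04$ by Markov's inequality. Summing over tuples, the success probability is at most $0.14$. $\square$

Theorems 2, 3 and 4 together prove Theorem 1.

## 7 Application to density matrix simulation

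Rudi et al. propose their PSD algorithm as a classical counterpart of sample-based Hamiltonian simulation. It reads $O((t/\epsilon)\log(t/\epsilon))$ rows of $\rho$. The results above show how much of this cost is necessary.

**Corollary 5.** *Let $t\ge1$ and $\epsilon\le\epsilon_0$. For row-searchable density matrices $\rho$ of unrestricted dimension and sparsity, the worst-case number of rows needed for error $\epsilon$ with probability $2/3$ is:*

- *$\Theta((t/\epsilon)\log(t/\epsilon))$ for $e^{i\rho t}$;*
- *$\Theta(t/\epsilon)$ for $e^{i\rho t}\psi$;*
- *$\Theta((t/\epsilon)^{2/3})$ for one amplitude, provided $\epsilon\le t^{-1/2}$.*

*For fixed $\epsilon$ and $t\to\infty$, one amplitude requires $\Omega(t/\log t)$ rows, and $O(t/\sqrt{\log t})$ rows suffice.*

*Proof.* The upper bounds are Theorem 2 with $H=t\rho$, $\alpha=2$ and $\tau=t$. For the lower bounds, take the PSD instances of Theorems 3 and 4, whose traces are known and at most $t$. Append one isolated diagonal entry equal to $t-\operatorname{Tr}H$, and divide by $t$. The result is a density matrix whose evolution for time $t$ agrees with $e^{iH}$ on the original coordinates. $\square$

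## References

- [BACS07] D. Berry, G. Ahokas, R. Cleve, B. Sanders. Efficient quantum algorithms for simulating sparse Hamiltonians. arXiv:quant-ph/0508139.
- [Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- [BS21] N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.
- [BT24] A. Bakshi, E. Tang. An improved classical singular value transformation for quantum machine learning. arXiv:2303.01492.
- [CETW22] Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
- [CGL+22] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. arXiv:1910.06151.
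- [CHKO26] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.
- [CK10] A. Childs, R. Kothari. Limitations on the simulation of non-sparse Hamiltonians. arXiv:0908.4398.
- [Git11] A. Gittens. The spectral norm error of the naive Nyström extension. arXiv:1110.5305.
- [Kri19] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. arXiv:1705.04567.
- [LW17] L.-H. Lim, J. Weare. Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. arXiv:1508.06104.
- [MS24] A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999.
- [MS25] N. Mande, C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. arXiv:2402.15686.
- [Rog61] B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.* 6, 1961.
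- [RWC+20] A. Rudi, L. Wossnig, C. Ciliberto, A. Rocchetto, M. Pontil, S. Severini. Approximating Hamiltonian dynamics with the Nyström method. *Quantum* 4, 2020. arXiv:1804.02484.
- [SSW21] A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. STOC 2021.
- [Tal20] A. Tal. Towards optimal separations between quantum and randomized query complexities. FOCS 2020.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
- [WZ13] S. Wang, Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. arXiv:1303.4207.
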